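# Short Proof of the Validity of the Hybrid Outcome Space Algorithm for Multiple-Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's hybrid algorithm combines outer approximation with simplicial bisection to find the efficient extreme outcomes of a multiple-objective linear program whose feasible set is nonempty and compact. We give a short proof that the algorithm is finite and correct, whichever vertices, dual optimal solutions, and bisections it selects. The identity that validates the cuts also shows that certain nonnegative vectors never repeat a pattern of zeros. Termination therefore follows without counting faces, and without knowing that the set being approximated is a polyhedron. Correctness follows from two midpoint arguments. We read the vertex test of the algorithm with the usual linear independence condition, and we show by example that this condition is necessary.

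**Key Words.** Multiple-objective linear programming, outcome set, outer approximation, simplicial partitioning, complementary slackness.

## 1. Introduction

Consider the multiple-objective linear program

$$\text{(MOLP)}\qquad \text{Vmax } Cx,\qquad \text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge 0\},$$

where $C$ is $p\times n$, $A$ is $m\times n$, and $X$ is nonempty and compact. Its outcome set is $Y^==\{Cx\mid x\in X\}$. An outcome $y\in Y^=$ is efficient when the only $a\in Y^=$ with $a\ge y$ is $y$ itself. All vector inequalities, including strict ones, are componentwise.

Benson (Ref. 1) proposed to find the efficient extreme points of $Y^=$ by combining his outer approximation method (Ref. 2) with a bisection technique of Ban (Refs. 3–4). His main result, Theorem 3.1 of Ref. 1, states that this hybrid algorithm is finite and returns exactly those points. The proof draws on several results of Refs. 2 and 4. It obtains termination by comparison with a procedure whose cuts come from a fixed finite list. That comparison needs a further argument, since the algorithm accepts any dual optimal solution and may thus have infinitely many cuts to choose from.

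Later work on outer approximation supplies such an argument (Refs. 5–7). The shortest versions known to us are those of Hamel, Löhne, and Rudloff (Ref. 6, Theorem 4.5) and Csirmaz (Ref. 7, Theorem 6). There, the set being approximated is a projection of a polyhedron, hence is a polyhedron, hence has finitely many faces, and each cut is shown to touch a new face. Burton and Ozlen (Ref. 8, Lemma 4.1) also use faces to relate the efficient vertices of this set to those of $Y^=$. None of these three results covers the bisection step.

In this article, we prove the whole of Benson's theorem, including the bisection step, without any analysis of faces. From Refs. 6–7 we keep the observation that each new boundary point satisfies all earlier cuts strictly. We then write the slack in a cut as an inner product of two nonnegative vectors and count patterns of zeros. This is the complementary slackness identity of linear programming. Factoring slacks in this way and examining the supports of the factors is familiar from the theory of extended formulations (Refs. 9–10). A related argument for Benders cuts, phrased in terms of optimal faces, appears in Ref. 11, Appendix A.2. Our contribution is the simplified proof, not the theorem or these tools.

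Section 2 proves three preliminary results. Section 3 states the algorithm and proves the main theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. Theoretical Background

For a convex set $Z$, let $V(Z)$ be its set of extreme points, that is, the points of $Z$ that are not midpoints of two distinct points of $Z$. Let $e\in\mathbb R^p$ be the vector of ones. We quote only the following textbook facts.

**(F1)** If a linear program has an optimal solution, then so does its dual, and the optimal values agree (Ref. 12, Chapter 4).

**(F2)** Let $Z=\{y\in\mathbb R^p\mid f_i(y)\ge0,\ i=1,\dots,r\}$ be bounded, with each $f_i$ affine. Then $Z=\operatorname{conv}V(Z)$. A point of $Z$ lies in $V(Z)$ if and only if $p$ of the $f_i$, with linearly independent gradients, vanish there (Ref. 12, Chapter 2).

**(F3)** A segment from an interior point of a closed convex set to a point outside the set meets the boundary exactly once (see Ref. 13, Theorem 6.1).

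Fix $\hat y\in\mathbb R^p$ with $\hat y<Cx$ for all $x\in X$, and let

$$Y=\{y\in\mathbb R^p\mid \hat y\le y\le Cx\ \text{ for some } x\in X\}.$$

The set $Y$ contains $Y^=$. It is compact and convex, being a projection of the compact convex set $\{(x,y)\mid x\in X,\ \hat y\le y\le Cx\}$. For each $x\in X$, it contains the open box between $\hat y$ and $Cx$, so that

$$\hat y<y<Cx,\quad x\in X\quad\Longrightarrow\quad y\in\operatorname{int}Y. \tag{1}$$

In particular, $\operatorname{int}Y\ne\emptyset$. Notice also that every $y\in\operatorname{int}Y$ satisfies $y>\hat y$.

The first result is due to Benson (Refs. 1–2). The perturbation in the first half of our proof is that of Ref. 6, Proposition 4.3.

**Theorem 2.1.** The efficient extreme points of $Y^=$ are exactly the points $y\in V(Y)$ with $y>\hat y$.

**Proof.** Let $y\in V(Y)$ with $y>\hat y$, and take any $a\in Y^=$ with $a\ge y$. At least one such $a$ exists, by the definition of $Y$. For small $\varepsilon>0$, both points $y\pm\varepsilon(a-y)$ lie between $\hat y$ and $a$, and hence in $Y$. Therefore $a=y$. Thus $y$ belongs to $Y^=$ and is efficient. It is extreme in $Y^=$ because $Y^=\subseteq Y$.

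Conversely, let $y$ be an efficient extreme point of $Y^=$. Then $y\in Y$ and $y>\hat y$. Suppose that $y=(c+c')/2$ with $c,c'\in Y$, and choose $a,a'\in Y^=$ with $a\ge c$ and $a'\ge c'$. Efficiency gives $(a+a')/2=y$, which forces $a=c$ and $a'=c'$. Since $y$ is extreme in $Y^=$, it follows that $c=c'$. □

We turn next to Ban's technique. Let $a,a'$ be distinct vertices of a $p$-simplex $M\subseteq\mathbb R^p$, and let $c=\mu a+(1-\mu)a'$ with $0<\mu<1$. To bisect $M$ at $c$ is to replace $M$ by the two $p$-simplices obtained by substituting $c$ for $a$ and for $a'$, respectively. Their union is $M$. Indeed, if a convex combination of the vertices has weights $\alpha,\alpha'$ on $a,a'$, then transferring the weight $\min\{\alpha/\mu,\ \alpha'/(1-\mu)\}$ to $c$ eliminates $a$ or $a'$.

**Procedure 2.1.** Simplicial Partitioning.

*Input.* A finite family of $p$-simplices in $\mathbb R^p$, and affine functions $f_1,\dots,f_r$.

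*Stage $i$, $i=1,\dots,r$.* As long as some member $M$ of the family has vertices $a,a'$ with $f_i(a)f_i(a')<0$, choose any such $M,a,a'$, and bisect $M$ at the zero of $f_i$ on $[a,a']$.

The next result corresponds to Theorem 2.3 of Ref. 1. Finiteness is known from Refs. 3–4, and we claim no novelty for the count that establishes it.

**Theorem 2.2.** Procedure 2.1 is finite and preserves the union of the family. If this union contains $Z=\{y\mid f_i(y)\ge0,\ i=1,\dots,r\}$, then each $y\in V(Z)$ is a vertex of a simplex in the final family.

**Proof.** Each bisection preserves the union. In Stage $i$, each new simplex has one fewer vertex off the hyperplane $f_i=0$ than its parent. Hence the stage produces at most $p+1$ generations and is finite. When it ends, $f_i$ does not take both positive and negative values on any one simplex. This remains true afterward, since later simplices are subsets of earlier ones.

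Let $y\in V(Z)$ lie in the final simplex $M$, and suppose that $y=(c+c')/2$ with $c,c'\in M$. For each $i$,

$$f_i(c)f_i(c')\ge0,\qquad f_i(c)+f_i(c')=2f_i(y)\ge0,$$

so both values are nonnegative. Thus $c,c'\in Z$, whence $c=c'$. Therefore $y$ is a vertex of $M$. □

The cuts in the algorithm come from the linear program

$$(Q_w)\qquad \max\ t,\qquad\text{s.t. } Cx-et\ge w,\quad Ax=b,\quad x\ge0,\quad t\ge0,$$

whose dual is

$$(D_w)\qquad \min\ \langle b,v\rangle-\langle u,w\rangle,\qquad\text{s.t. } A^Tv-C^Tu\ge0,\quad \langle e,u\rangle\ge1,\quad u\ge0.$$

With a feasible solution $(u,v)$ of $(D_w)$, we associate

$$g(y)=\langle b,v\rangle-\langle u,y\rangle,\qquad s=(A^Tv-C^Tu,\ u)\in\mathbb R^{n+p}.$$

Then $s\ge0$. Expanding the inner product and using $Ax=b$ gives

$$g(y)=\big\langle s,\ (x,\ Cx-y)\big\rangle,\qquad\text{for all } x\in X,\ y\in\mathbb R^p. \tag{2}$$

**Theorem 2.3.** Let $w>\hat y$ be a boundary point of $Y$. Then $(D_w)$ has an optimal solution. For every optimal solution, $g(w)=0$, $g\ge0$ on $Y$, and $g>0$ on $\operatorname{int}Y$.

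**Proof.** Since $w\in Y$, problem $(Q_w)$ has a feasible solution with $t=0$. By (1), it has none with $t>0$. By (F1), $(D_w)$ therefore has an optimal solution, and $g(w)=0$ for each such solution. Given $y\in Y$, choose $x\in X$ with $y\le Cx$; then (2) gives $g(y)\ge0$. Finally, $u\neq0$, so the affine function $g$ is nonconstant and cannot attain its minimum over $Y$ at an interior point. □

## 3. Hybrid Algorithm

The algorithm of Ref. 1 is as follows. As in that article, all computations are exact.

**Algorithm 3.1.** Hybrid Outcome Space Algorithm.

*Initialization Step.* Choose $\bar p\in\operatorname{int}Y$, let $\beta=\max\{\langle e,y\rangle\mid y\in Y\}$, and put

$$S^0=\{y\mid y\ge\hat y,\ \langle e,y\rangle\le\beta\}.$$

This is the $p$-simplex with vertices $\hat y$ and $\hat y+(\beta-\langle e,\hat y\rangle)e^i$, $i=1,\dots,p$, where $e^i$ is the $i$th unit vector. Put $PM^0=\{S^0\}$, and begin Iteration 0.

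*Iteration $k$, $k\ge0$.*

*Step $k1$.* If $V(S^k)\subseteq Y$, go to Step $k5$. If not, select any $y^k\in V(S^k)\setminus Y$.

*Step $k2$.* Find the boundary point of $Y$ of the form $w^k=\lambda_ky^k+(1-\lambda_k)\bar p$, with $0<\lambda_k<1$.

*Step $k3$.* Select any optimal solution $(u^k,v^k)$ of $(D_{w^k})$, and put

$$g_k(y)=\langle b,v^k\rangle-\langle u^k,y\rangle,\qquad S^{k+1}=\{y\in S^k\mid g_k(y)\ge0\}.$$

*Step $k4$.* Apply Procedure 2.1 to the family $PM^k$ and the inequalities defining $S^{k+1}$, and call the resulting family $PM^{k+1}$. Obtain $V(S^{k+1})$ by keeping those vertices of its simplices that lie in $S^{k+1}$ and pass the test in (F2). Begin Iteration $k+1$.

*Step $k5$.* Return $E=\{y\in V(S^k)\mid y>\hat y\}$, and stop.

By (1), one may take $\bar p=(\hat y+Cx)/2$ for any $x\in X$. Finding $\beta$, testing membership in $Y$, and finding $\lambda_k=\max\{\lambda\mid \lambda y^k+(1-\lambda)\bar p\in Y\}$ are all linear programming problems.

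**Theorem 3.1.** Let $X$ be nonempty and compact. Whatever selections are made, Algorithm 3.1 is finite and adds at most $2^{n+p}$ cuts. The set $E$ that it returns is the set of all efficient extreme points of $Y^=$.

**Proof.** We first check that each iteration can be completed. Suppose that $Y\subseteq S^k\subseteq S^0$, that $V(S^k)$ has been found, and that $PM^k$ is a finite family with union $S^0$. All of this holds for $k=0$. If Step $k1$ selects a point $y^k$, then $w^k$ exists and is unique by (F3). Moreover, $w^k>\hat y$, because $y^k\ge\hat y$ and $\bar p>\hat y$. By Theorem 2.3, Step $k3$ can be executed and $Y\subseteq S^{k+1}$. By Theorem 2.2 and (F2), Step $k4$ is finite, preserves the union $S^0$, and finds $V(S^{k+1})$. Thus the suppositions hold for $k+1$.

Next, we bound the number of cuts. For each cut $k$, let $s^k\ge0$ be the vector associated with $(u^k,v^k)$ in (2). Choose $x^k\in X$ with $w^k\le Cx^k$, and put

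$$z^k=(x^k,\ Cx^k-w^k)\ge0.$$

If $j<k$, then $y^k\in S^{j+1}$, so $g_j(y^k)\ge0$. By (2) and Theorem 2.3,

$$\langle s^j,z^j\rangle=g_j(w^j)=0,$$

$$\langle s^j,z^k\rangle=g_j(w^k)=\lambda_k\,g_j(y^k)+(1-\lambda_k)\,g_j(\bar p)>0.$$

Since these vectors are nonnegative, some coordinate is positive in both $s^j$ and $z^k$, and that coordinate is zero in $z^j$. Hence no two of $z^0,z^1,\ldots\in\mathbb R^{n+p}$ have the same pattern of zeros. The algorithm therefore stops in some Iteration $K\le2^{n+p}$.

At that point, $Y\subseteq S^K=\operatorname{conv}V(S^K)\subseteq Y$. Thus $S^K=Y$, and Theorem 2.1 shows that $E$ is the required set. □

**Remark 3.1.** Step $k4$ of Ref. 1 calls for the vertex set $V(S^{k+1})$, as ours does. However, the test suggested in Remark 2.2 of that article counts $p$ or more binding inequalities and does not mention linear independence. The following example, which is not needed for the proof, shows that independence must be understood.

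Let $X=\{x\in\mathbb R^2\mid x_1+x_2=1,\ x\ge0\}$, let $C$ have columns $(1,1,0)$ and $(0,0,2)$, and take $\hat y=-e$ and $\bar p=0$. Then $\beta=2$ and

$$Y=\{y\ge-e\mid y_1\le1,\ y_2\le1,\ y_3\le2,\ 2y_1+y_3\le2,\ 2y_2+y_3\le2\}.$$

Selecting $y^0=(4,-1,-1)$ gives $w^0=y^0/4$ and the cut $y_1\le1$. Bisect first the edge from $y^0$ to $(-1,-1,4)$, at $c=(1,-1,2)$. Then $PM^1$ contains a simplex having $c$ and $d=(-1,4,-1)$ among its vertices. Selecting $y^1=c$ gives $w^1=c/2$ and the cut $2y_1+y_3\le2$. Bisect first the edge $[c,d]$, at

$$q=(3/7,\ 3/7,\ 8/7).$$

This point remains a vertex of some simplex from then on.

Suppose now that binding inequalities are merely counted. The resulting lists contain $V(S^k)$ and lie in $S^k$, so the proof above still gives termination with $S^K=Y$. The facet inequality $2y_2+y_3\le2$ must then be among the cuts. It binds at $q$, as do $2y_1+y_3\le2$ and $\langle e,y\rangle\le2$. Hence $q$ would be returned, although it lies strictly between the endpoints of the segment $Y^=$.

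## 4. Advantages of the Proof

The proof is simpler than the earlier arguments in the following respects.

(a) Termination requires no structure theory for $Y$. The proofs in Refs. 6–7 need valid cuts, and in addition they need the polyhedrality of a projection and the finiteness of its set of faces. Here, identity (2) yields both validity and termination. That $Y$ is a polyhedron is a consequence of the final equality $S^K=Y$.

(b) No auxiliary outer approximation procedure is needed, in contrast to Ref. 1. Dual optimal solutions that are not basic, and cuts that do not define facets, require no separate treatment.

(c) The analysis of the bisection step in Ref. 1 rests on a result of Ref. 4 that identifies the intersection of a final simplex with $Z$ as a face of that simplex. Theorem 2.2 replaces this result by the fact that two numbers with nonnegative sum and product are nonnegative. It uses only that the simplices cover $Z$.

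(d) The output is identified directly from the definitions. Unlike the route through Ref. 8, Theorem 2.1 needs neither the equality of the efficient sets of $Y$ and $Y^=$ nor the fact that an efficient set is a union of faces.

The bound $2^{n+p}$ is a by-product of the argument. We do not claim that it improves on the bounds obtained by counting faces.

## 5. Conclusions

For a nonempty compact feasible set, we have proved that Benson's hybrid algorithm, with the standard vertex test, finds exactly the efficient extreme outcomes in finitely many steps under every selection that it permits. Beyond three textbook facts, the proof uses one slack identity, two midpoint arguments, and a count of the vertices of a simplex lying off a hyperplane.

## References

1. BENSON, H. P., *Hybrid Approach for Solving Multiple-Objective Linear Programs in Outcome Space*, Journal of Optimization Theory and Applications, Vol. 98, pp. 17–35, 1998.
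2. BENSON, H. P., *An Outer Approximation Algorithm for Generating All Efficient Extreme Points in the Outcome Set of a Multiple Objective Linear Programming Problem*, Journal of Global Optimization, Vol. 13, pp. 1–24, 1998.
3. BAN, V. T., *A Finite Algorithm for Minimizing a Concave Function under Linear Constraints and Its Application*, IFIP Working Conference on Recent Advances on System Modeling and Optimization, Hanoi, Vietnam, 1983.
4. TUY, H., and HORST, R., *Convergence and Restart in Branch-and-Bound Algorithms for Global Optimization: Application to Concave Minimization and D. C. Optimization Problems*, Mathematical Programming, Vol. 41, pp. 161–183, 1988.
5. EHRGOTT, M., LÖHNE, A., and SHAO, L., *A Dual Variant of Benson's "Outer Approximation Algorithm" for Multiple Objective Linear Programming*, Journal of Global Optimization, Vol. 52, pp. 757–778, 2012.
6. HAMEL, A. H., LÖHNE, A., and RUDLOFF, B., *Benson Type Algorithms for Linear Vector Optimization and Applications*, arXiv:1302.2415, 2013.
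7. CSIRMAZ, L., *Inner Approximation Algorithm for Solving Linear Multiobjective Optimization Problems*, arXiv:1808.01786, 2018.
8. BURTON, B. A., and OZLEN, M., *Projective Geometry and the Outer Approximation Algorithm for Multiobjective Linear Programming*, arXiv:1006.3085, 2010.
9. YANNAKAKIS, M., *Expressing Combinatorial Optimization Problems by Linear Programs*, Journal of Computer and System Sciences, Vol. 43, pp. 441–466, 1991.
10. FIORINI, S., KAIBEL, V., PASHKOVICH, K., and THEIS, D. O., *Combinatorial Bounds on Nonnegative Rank and Extended Formulations*, Discrete Mathematics, Vol. 313, pp. 67–83, 2013.
11. *GPU-Accelerated Benders Decomposition with Optimal Transport Subproblems*, arXiv:2612.32874, 2026.
12. BERTSIMAS, D., and TSITSIKLIS, J. N., *Introduction to Linear Optimization*, Athena Scientific, Belmont, Massachusetts, 1997.
13. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
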